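# Two replicates correct mutual information for unknown measurement error

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement error weakens the observed dependence between biological signals. For Pearson correlation, Spearman's formula removes this effect using two replicates of each signal. We derive a corresponding formula for Shannon mutual information. We assume that replicates are independent and identically distributed given the true signals, and that each signal's measurements depend only on that signal. The error distributions are otherwise unknown, and may be biased, nonlinear and signal-dependent. The formula always lies between the observed and the true mutual information. It equals the true value when the error distributions are complete (for example, invertible transition matrices). For discrete or continuous signals, it gives a lower confidence bound that is strongly consistent under completeness. Our main result concerns signals with $r$ categories each and unknown transition matrices with bounded inverses. We prove that $\Theta(r^2/\log r)$ samples are necessary and sufficient for a fixed small estimation error. This is the order required without any measurement error, and it is smaller than the number of entries of one transition matrix. For large $r$ and $r^2/\log r\le S\le r^2$ samples, the minimax error is $r^2/(S\log r)$ up to a factor of at most order $\log\log r$, and up to constants under a balance condition.

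**Keywords:** measurement error, mutual information, replicates, correction for attenuation, minimax estimation.

## 1 Introduction

Mutual information detects both linear and nonlinear dependence, and is a standard tool for studying co-expression and regulation. The signals of interest are seldom observed exactly. Counts drop out, assays saturate, and categories are confused with each other. The mutual information of the measurements can then be much smaller than that of the signals.

For correlation, the remedy is old. Spearman [1] measured each signal twice and divided the observed correlation by the geometric mean of the two test–retest correlations. Ma and Kingsford [2] asked for a correction of mutual information. In the discrete case, they invert a known transition matrix and prove asymptotic unbiasedness. In the continuous case, they correct a kernel density estimate for zero-mean, approximately Gaussian error. They observe that this correction can report dependence between independent signals, and they leave systematically biased errors as an open problem.

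Unknown errors have mainly been handled by recovering the whole latent model. This is possible with two replicates when the errors are additive and independent of the signal [3]. For general errors, the standard results use three measurements, together with a condition that the third distinguishes the latent values [4–6]. A second signal can serve as the third measurement. Mutual information is therefore already identified by this route when different values of each signal induce different conditional distributions of the other. That condition fails for independent signals. Moreover, recovering the model means estimating order $r^2$ error probabilities when there are $r$ categories.

Without measurement error, mutual information can be estimated from fewer samples than the distribution itself. Entropy on $k$ categories requires $\Theta(k/\log k)$ samples [7–9], and mutual information on an $r\times r$ table requires $\Theta(r^2/\log r)$ [10]. These estimators use the counts of the true categories. We are not aware of a comparable result when the categories are observed through an unknown transition matrix.

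In this work, we estimate the true mutual information without estimating the error distribution. The assumptions are two conditionally independent replicates per signal, with each signal measured separately. We give a formula in terms of test–retest distributions that is always a lower bound and is exact under completeness (Theorem 1). We estimate it for arbitrary discrete or continuous signals (Theorem 2). We then prove that unknown transition matrices with bounded inverses do not change the order of the sample complexity (Theorem 3).

Two ingredients come from earlier work. Bach [11] estimates Kullback–Leibler divergence by an integral of least-squares problems, and obtains a closed form in the first two moments of known features. Our features are conditional expectations under the unknown error distribution. They cannot be evaluated, but replicates reveal their second moments. Kong and Valiant [12] estimate quadratic forms in an inverse covariance matrix through unbiased estimates of matrix polynomials. We combine this idea with a diagonal preconditioner and a bias analysis that needs no lower bound on the cell probabilities.

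## 2 Methods

### 2.1 Problem setup and baseline solution

Let $(U,V)$ be the true signals, with joint distribution $P$ and marginals $P_U,P_V$. Put $Q=P_U\otimes P_V$. The target is $I(U,V)=\mathrm{KL}(P\|Q)$, in nats. All spaces are standard Borel.

Each of $S$ independent samples consists of four measurements $(X_1,X_2,Y_1,Y_2)$. Given $(U,V)$, they are independent, with
$$X_1,X_2\sim F(U,\cdot),\qquad Y_1,Y_2\sim G(V,\cdot).$$
The transition kernels $F$ and $G$ are unknown. Write $Z_j=(X_j,Y_j)$. Let $Z_j'=(X_j,Y_j')$, where $(Y_1',Y_2')$ comes from another, independent sample.

The baseline is $I(X_1,Y_1)$, which ignores the error. Some condition is needed to remove its bias, since a kernel can erase the signal entirely. We call $F$ **complete** if, for $h\in L^2(P_U)$, $\mathbb E[h(U)\mid X_1]=0$ implies $h=0$. The definition for $G$ is the same. Invertible transition matrices are complete, and Section 3.1 gives continuous examples.

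### 2.2 General case: correcting mutual information using test–retest distributions

For bounded measurable functions $\varphi,\psi$ of one observed pair, define
$$J(\varphi,\psi)=\mathbb E[\varphi(Z_1)\psi(Z_2)],\qquad K(\varphi,\psi)=\mathbb E[\varphi(Z_1')\psi(Z_2')].$$
For $0<t<1$, let $M_t=tJ+(1-t)K$ and
$$L_t(\varphi)=2\{J(\varphi,1)-K(\varphi,1)\}-M_t(\varphi,\varphi).$$
The corrected mutual information is
$$I_{\rm rep}=\int_0^1(1-t)\,\sup_\varphi L_t(\varphi)\,dt. \tag{1}$$
It depends only on the distribution of the observations.

**Theorem 1.** *For all $P,F,G$,*
$$I(X_1,Y_1)\le I_{\rm rep}\le I(U,V).$$
*If $F$ and $G$ are complete, then $I_{\rm rep}=I(U,V)$, including when this value is infinite.*

*Sketch of proof.* Kullback–Leibler divergence is an integral of quadratic maximization problems over functions $g(U,V)$. For $g=\mathbb E[\varphi(Z_1)\mid U,V]$, two replicates determine both the mean and the second moment of $g$. Under completeness, these functions are dense. See Appendix Section S1.1. □

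With finitely many categories, $J$ is the probability table of $(Z_1,Z_2)$. Also $K=J_X\otimes J_Y$, where $J_X$ and $J_Y$ are the tables of $(X_1,X_2)$ and $(Y_1,Y_2)$.

**Corollary 1.1.** *Suppose $F$ and $G$ are invertible matrices and $P_U,P_V$ are positive. Then, with $f(x)=x\log x$ and $f(0)=0$,*
$$I(U,V)=\mathbf 1^T K\,f(K^{-1}J)\,\mathbf 1. \tag{2}$$

As in Spearman's formula, the joint table is divided by the test–retest tables of the individual signals.

To estimate (1), fix nested finite partitions of the observation space that generate its Borel sets. Let the $k$th partition have $N_k$ cells, with $N_1=1$. Let $\Phi_k$ be the functions that are constant on its cells and bounded by $k$ in absolute value.

Group the samples into $n=\lfloor S/2\rfloor$ pairs. Each pair supplies one draw of $(Z_1,Z_2)$ and one of $(Z_1',Z_2')$. Let $\hat L_t$ be the resulting empirical version of $L_t$. For a level $\gamma\in(0,1)$, take the largest $k$ with $k^2N_k\le S^{1/4}$ and set
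$$\epsilon_S=\frac{N_k+\sqrt{2\log(2S(S+1)/\gamma)}}{\sqrt n},\qquad
\tilde I_S=\Big(\int_0^1(1-t)\max_{\varphi\in\Phi_k}\hat L_t(\varphi)\,dt-3k^2\epsilon_S\Big)_+ .$$

**Theorem 2.** *For all $P,F,G$,*
$$\mathbb P\big(\tilde I_S\le I(U,V)\text{ for all }S\ge2\big)\ge1-\gamma,$$
*and $\tilde I_S\to I_{\rm rep}$ almost surely. In particular, $\tilde I_S\to I(U,V)$ almost surely if $F$ and $G$ are complete.*

See Appendix Section S1.2 for the proof. For independent signals, this estimator ever becomes positive with probability at most $\gamma$.

### 2.3 Discrete case: estimating the correction from fewer samples than categories

Let each measurement take values in $\{1,\dots,r\}$, so that there are $r^2$ joint categories. With $b=(J-K)\mathbf 1$, the supremum in (1) is $b^TM_t^{-1}b$ when $M_t$ is invertible. The empirical tables are too sparse to invert when $S\ll r^2$. We replace the inverse by a polynomial that can be estimated without bias. Put
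$$\ell=\lfloor(\log r)/20\rfloor,\qquad n=\lfloor S/(12\ell)\rfloor,\qquad \tau=64(\log r)/S .$$

**Weights.** Let $\hat\pi$ be the empirical probability mass function (PMF) of $Z_1$ in the first $\lceil S/2\rceil$ samples, with marginals $\hat\pi_X,\hat\pi_Y$. Define
$$w=2\hat\pi+\tau,\qquad w_X=2\hat\pi_X+\tfrac1r,\qquad w_Y=2\hat\pi_Y+\tfrac1r,\qquad \nu=w_X\otimes w_Y .$$
Let $d_t=tw+\nu$ and $D_t=\mathrm{diag}(d_t)$.

**Batches.** From the other samples, form disjoint batches $i=0,\dots,2\ell-1$, each containing three disjoint groups of $n$ samples. The groups give empirical tables $\hat J_i,\hat J_{X,i},\hat J_{Y,i}$, respectively. Set
$$\hat K_i=\hat J_{X,i}\otimes\hat J_{Y,i},\qquad \hat b_i=(\hat J_i-\hat K_i)\mathbf 1,\qquad \hat R_{t,i}=D_t^{-1}\{t\hat J_i+(1-t)\hat K_i\}.$$

**Polynomial.** With $T_\ell$ the Chebyshev polynomial, let
$$\rho(x)=\left(\frac{1-T_\ell(1-2x)}{2\ell^2x}\right)^2,\qquad \sigma(x)=\frac{1-\rho(x)}x=\sum_{j=0}^{2\ell-3}c_jx^j .$$

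The estimator $\hat I$ is $\int_0^1(1-t)\hat\Theta_t\,dt$, clipped to $[0,\log r]$, where
$$\hat\Theta_t=\sum_{j=0}^{2\ell-3}c_j\,\hat b_0^T\hat R_{t,1}\cdots\hat R_{t,j}D_t^{-1}\hat b_{2\ell-1}. \tag{3}$$

Let $\mathcal C(r,\kappa)$ be the class of models in which $U,V\in\{1,\dots,r\}$, $P$ is arbitrary, and $F^{-1},G^{-1}$ exist and have absolute row sums at most $\kappa$. For example, suppose every category is recorded correctly with probability at least $1-\epsilon>1/2$. The Neumann series then gives the bound $\kappa=1/(1-2\epsilon)$, however the errors are distributed.

A model in this class is **balanced** if $P_U,P_V\ge1/(\kappa r)$ entrywise and the absolute column sums of $F^{-1},G^{-1}$ are also at most $\kappa$. The estimator does not use $\kappa$.

**Theorem 3.** *There are universal positive constants $c,C,r_0$ with the following property. Let $r\ge r_0$, $\kappa\ge4$ and $r^2/\log r\le S\le r^2$, and put*
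$$\delta=\frac{r^2}{S\log r}.$$

*(a) In every model in $\mathcal C(r,\kappa)$, the root mean squared error of $\hat I$ for $I(U,V)$ is at most $C\kappa^4\delta\log(e/\delta)$.*

*(b) In every balanced model, it is at most $C_\kappa\delta$, where $C_\kappa$ depends only on $\kappa$.*

*(c) Every estimator has root mean squared error at least $c\delta$ in some balanced model in which $F$ and $G$ are identity matrices.*

*(d) For arbitrary true signals and arbitrary kernels with $r$ observed categories, $\mathbb E(\hat I-I(U,V))_+\le Cr^{-1/5}$.*

*Sketch of proof.* With high probability, $D_t^{-1}M_t$ is substochastic. This keeps the variance of products of order $\log r$ factors polynomially small. The polynomial resolves eigenvalues down to order $(\log r)^{-2}$, while the weights $w$ have total mass of order $r^2(\log r)/S$. The product of these quantities is $\delta$. To bound the bias, we pass to the unknown basis of true categories, where $M_t$ is diagonal. See Appendix Sections S1.3–S1.6. □

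### 2.4 Relaxing the assumption of independent errors across signals

Errors in two signals measured in the same run may be dependent. Suppose that runs are conditionally independent, and that the marginal distribution of each measurement depends only on its own signal. Taking $X_1,X_2$ from two runs and $Y_1,Y_2$ from two other runs gives the model of Section 2.1. All three theorems therefore apply with four runs per sample.

## 3 Results

### 3.1 The correction is exact for biased, nonlinear and zero-inflated measurements

Let $X=a(U)+\varepsilon$, where $a$ is an unknown injective response curve. Let $\varepsilon$ be independent of $U$, with any mean and a nonvanishing characteristic function. If $\mathbb E[h(U)\mid X]=0$, then $\mathbb E[h(U)e^{i\omega a(U)}]=0$ for all $\omega$. Hence $h=0$, and the kernel is complete.

Next let $X$ be zero with probability $z(U)<1$, and otherwise Poisson with mean $a(U)>0$. Both functions are unknown, and $a$ is injective. If $\mathbb E[h(U)\mid X]=0$, differentiating the generating function gives
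$$\mathbb E\big[h(U)(1-z(U))a(U)e^{-ya(U)}\big]=0\qquad(0<y<1).$$
Uniqueness of Laplace transforms gives $h=0$. Thus Theorem 2 is consistent under unknown, signal-dependent dropout.

### 3.2 Two replicates are necessary, and they need not determine the entropies

Let $U=V$ be a fair bit, and let each measurement be flipped with probability $0.1$. Then $I(U,V)=\log2$. Replacing $V$ by $Y_1$ and $G$ by the identity lowers the mutual information. It does not change the distribution of $(X_1,X_2,Y_1)$. Both signals must therefore be replicated.

Next let $U$ be binary and independent of $V$, and put $\theta_u=\mathbb P(X_1=1\mid U=u)$. Consider the two choices
$$\mathbb P(U=1)=\tfrac12,\ \ \theta=(0.1,0.9);\qquad \mathbb P(U=1)=\tfrac{16}{41},\ \ \theta=(0.18,1).$$
Both have $\mathbb E\theta_U=0.5$ and $\mathbb E\theta_U^2=0.41$, so they produce the same data. Their invertible transition matrices differ, as do their entropies $H(U)$. Appending this independent coordinate to another model gives examples with positive mutual information. Thus $I(U,V)$ can be identified when the entropies in its usual decomposition are not.

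### 3.3 Unknown error does not change the order of the sample complexity

**Corollary 3.1.** *Fix $\kappa\ge4$ and a sufficiently small $\epsilon>0$. As $r\to\infty$, the number of samples needed for root mean squared error at most $\epsilon$ throughout $\mathcal C(r,\kappa)$ is $\Theta(r^2/\log r)$. Over the balanced models, the minimax error is $\Theta\big(r^2/(S\log r)\big)$ for $r^2/\log r\le S\le r^2$.*

This follows from Theorem 3(a–c), because minimax risk is nonincreasing in $S$. By part (c), the lower bound holds even if the measurements are known to be exact.

## 4 Discussion

Two conditionally independent replicates of each signal determine the true mutual information under unknown complete error distributions. Without completeness, the same formula gives a lower bound that is at least the uncorrected value. This matters because completeness generally cannot be tested in nonparametric models [13]. For transition matrices with bounded inverses, not knowing the errors costs only a constant factor in samples at fixed accuracy.

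Conditional independence is essential. An artifact shared by the replicates of a sample becomes part of the true signal. Bootstrap draws from one sequencing run share that run's error and are not replicates in our sense. Likewise, when categories are bins of a real-valued signal, replicates share the position within the bin. Theorems 1, 2 and 3(d) then apply to the real-valued signal, but Theorem 3(a,b) need not apply to the bins.

Our results are theoretical. The constants in Theorem 3, especially $r_0$, are too large to guide practice, and Theorem 2 gives no rate. We have not determined whether the factor $\log(e/\delta)$ is needed for unbalanced models, or the minimax rate for $S\gg r^2$.

## S1 Proofs

### S1.1 The test–retest formula equals the true mutual information

Let $p,q$ be densities of $P,Q$ with respect to a common measure. Put
$$m_t=tp+(1-t)q,\qquad g_t=\frac{p-q}{m_t},\qquad \chi_t=\int g_t^2m_t,$$
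with $g_t=0$ where $m_t=0$. Note that $|g_t|\le\max\{1/t,1/(1-t)\}$. The following representation is known; see [11].

**Lemma S1.** *For any probability measures $P,Q$, we have $\mathrm{KL}(P\|Q)=\int_0^1(1-t)\chi_t\,dt$. For bounded $g$,*
$$2\int g\,(p-q)-\int g^2m_t=\chi_t-\int(g-g_t)^2m_t. \tag{4}$$

*Proof.* Taylor's formula with integral remainder gives
$$p\log\frac pq-p+q=\int_0^1(1-t)\frac{(p-q)^2}{m_t}\,dt .$$
This also holds when $p$ or $q$ vanishes, with the usual conventions. Integrate and apply Tonelli's theorem. Equation (4) follows by completing the square. □

*Proof of Theorem 1.* Let $A=F\otimes G$, so that $A\varphi(u,v)=\mathbb E[\varphi(Z_1)\mid U=u,V=v]$. Conditional independence gives
$$J(\varphi,\psi)=\int A\varphi\,A\psi\,dP,\qquad K(\varphi,\psi)=\int A\varphi\,A\psi\,dQ. \tag{5}$$
By (4),
$$L_t(\varphi)=\chi_t-\int(A\varphi-g_t)^2m_t. \tag{6}$$
Hence $I_{\rm rep}\le I(U,V)$.

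By (5) and Jensen's inequality,
$$M_t(\varphi,\varphi)\le t\,\mathbb E\varphi(Z_1)^2+(1-t)\,\mathbb E\varphi(Z_1')^2 .$$
Applying Lemma S1 to the distributions of $Z_1$ and $Z_1'$ gives $I_{\rm rep}\ge I(X_1,Y_1)$.

Now assume completeness. A function $h$ orthogonal in $L^2(P_U)$ to every $F\varphi$ with $\varphi$ bounded satisfies $\mathbb E[h(U)\mid X_1]=0$. These functions $F\varphi$ are therefore dense in $L^2(P_U)$, and likewise for $G$.

Let $\mathcal H$ be the closure of the range of $A$ in $L^2(tP+(1-t)Q)$. This measure has marginals $P_U,P_V$. Fix bounded functions $h_1(u)$ and $h_2(v)$. For bounded $\psi$, approximating $h_1$ by functions $F\varphi$ shows that $h_1\cdot G\psi\in\mathcal H$. Approximating $h_2$ by functions $G\psi$ then shows that $h_1h_2\in\mathcal H$. Such products span a dense subspace, so $g_t\in\mathcal H$. By (6), $\sup_\varphi L_t(\varphi)=\chi_t$ for every $t$. □

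*Proof of Corollary 1.1.* By (5), $J=A^T\mathrm{diag}(p)A$ and $K=A^T\mathrm{diag}(q)A$. Thus $K^{-1}J=A^{-1}\mathrm{diag}(p/q)A$. Since $A\mathbf 1=\mathbf 1$, the right side of (2) is $\sum qf(p/q)=I(U,V)$. □

### S1.2 The lower confidence bound is valid and consistent

*Proof of Theorem 2.* The empirical versions of $J$ and $K$ are PMFs on $N_k^2$ cells. Each has expected $\ell_1$ error at most $N_k/\sqrt n$. Changing one pair changes this error by at most $2/n$. By the bounded differences inequality, both errors are at most $\epsilon_S$, except with probability $\gamma/(S(S+1))$. On this event,
$$\sup_t\sup_{\varphi\in\Phi_k}|\hat L_t(\varphi)-L_t(\varphi)|\le(4k+k^2)\epsilon_S\le5k^2\epsilon_S .$$
Let $I^{(k)}$ be (1) with the supremum restricted to $\Phi_k$. It follows that
$$I^{(k)}-6k^2\epsilon_S\le\tilde I_S\le I^{(k)}\le I(U,V).$$
A union bound over $S$ proves the confidence statement. By the Borel–Cantelli lemma, these inequalities almost surely hold for all large $S$. Also $k\to\infty$ and $k^2\epsilon_S\to0$.

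Let $\mu$ be the average of the distributions of $Z_1$ and $Z_1'$. The functional $L_t$ is continuous in $L^2(\mu)$. For bounded $\varphi$, its conditional expectations on the partitions converge to $\varphi$ in $L^2(\mu)$ and eventually belong to $\Phi_k$. Hence $\sup_{\Phi_k}L_t$ increases to $\sup L_t$. These suprema are nonnegative, so monotone convergence gives $I^{(k)}\uparrow I_{\rm rep}$. □

### S1.3 The preconditioned matrix is substochastic

From now on, $r$ is sufficiently large and $S$ is in the range of Theorem 3. The symbol $\lesssim$ hides a universal constant. For a nonnegative vector $d$, write $|d|=\sum_z d(z)$ and $\|\varphi\|_d^2=\sum_zd(z)\varphi(z)^2$. Put $\lambda=\ell^{-2}$. Our choices give
$$\frac1{\log r}\le\delta\le1,\qquad \sqrt\lambda+\lambda\log r+\lambda\tau r^2\lesssim\delta,\qquad n\tau\ge1,\qquad n\ge r. \tag{7}$$

Let $\pi=J\mathbf 1$ be the PMF of $Z_1$, with marginals $\pi_X,\pi_Y$. Let $\pi_0=K\mathbf 1=\pi_X\otimes\pi_Y$. Define the event
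$$\mathcal E=\{w\ge\pi,\ w_X\ge\pi_X,\ w_Y\ge\pi_Y\}.$$
The inequality $w(z)\ge\pi(z)$ is automatic if $\pi(z)\le\tau$. Otherwise, Chernoff's bound shows that it fails with probability at most $e^{-S\tau/16}=r^{-4}$. Each marginal inequality similarly fails with probability at most $e^{-S/(16r)}\le r^{-4}$. Thus $\mathbb P(\mathcal E^c)\le2r^{-2}$.

Until Section S1.6, we condition on the samples used for the weights and assume $\mathcal E$. Put
$$R_t=D_t^{-1}M_t,\qquad h_t=D_t^{-1}b,\qquad a_t=\frac2{t+1/r}\ge1 .$$
The matrix $R_t$ is entrywise nonnegative, with row sums at most one. By (5), it is self-adjoint and positive semidefinite for the inner product $\langle\cdot,\cdot\rangle_{d_t}$. Its spectrum therefore lies in $[0,1]$.

Since $\nu(x,y)\ge\pi_X(x)/r\ge\pi(x,y)/r$ and $\nu\ge\pi_0$, we have
$$\pi\le a_td_t,\qquad \pi_0\le a_td_t,\qquad \|R_t^jh_t\|_\infty\le a_t\quad(j\ge0). \tag{8}$$

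For $x=\sin^2\theta$, we have $\rho(x)=\{\sin(\ell\theta)/(\ell\sin\theta)\}^4$. Hence $\rho(0)=1$, and on $(0,1]$,
$$0\le x\rho(x)\le\min\{x,\lambda,\lambda^2/x\}. \tag{9}$$
All roots of $T_\ell(1-2x)$ are positive, so its coefficients alternate in sign. Their absolute sum is $T_\ell(3)\le6^\ell$. It follows that $\sum_j|c_j|\le36^\ell$.

Independence of the batches gives $\mathbb E\hat\Theta_t=\Theta_t:=\langle h_t,\sigma(R_t)h_t\rangle_{d_t}$. The quadratic $L_t$ is bounded above by (6), so it has a maximizer $\varphi_t$. Every maximizer satisfies $R_t\varphi_t=h_t$. Therefore
$$\Gamma_t:=\sup_\varphi L_t(\varphi)-\Theta_t=\langle\varphi_t,R_t\rho(R_t)\varphi_t\rangle_{d_t}\ge0. \tag{10}$$

### S1.4 The variance of the estimator is polynomially small

**Lemma S2.** *For arbitrary $P,F,G$,*
$$\Big\{\mathbb E\Big(\int_0^1(1-t)(\hat\Theta_t-\Theta_t)\,dt\Big)^2\Big\}^{1/2}\lesssim r^{-1/5}.$$

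*Proof.* Fix $t$ and omit it from the notation. We first consider one batch and deterministic vectors $\varphi,\psi$.

The Cauchy–Schwarz inequality and the bounds $w\ge\pi$, $w\ge1/n$ give
$$\mathbb E\|\hat J\varphi\|_{1/w}^2\le\sum_z\frac{(J\varphi)(z)^2+n^{-1}\mathbb E[\mathbb 1\{Z_1=z\}\varphi(Z_2)^2]}{w(z)}\le2\|\varphi\|_w^2 .$$
The same argument applies to $\hat J_X$ and $\hat J_Y$, with weights $w_X$ and $w_Y$. These tables are independent. Applying the bound in one coordinate at a time gives $\mathbb E\|\hat K\varphi\|_{1/\nu}^2\le4\|\varphi\|_\nu^2$. Another use of Cauchy–Schwarz gives
$$\mathbb E\|\hat R\varphi\|_d^2\le t\,\mathbb E\|\hat J\varphi\|_{1/w}^2+\mathbb E\|\hat K\varphi\|_{1/\nu}^2\le4\|\varphi\|_d^2. \tag{11}$$

Next,
$$\mathrm{Var}(\psi^T\hat J\varphi)\le\frac{\mathbb E[\psi(Z_1)^2\varphi(Z_2)^2]}n,\qquad
\mathrm{Var}(\psi^T\hat K\varphi)\le\frac{\mathbb E[\psi(Z_1')^2\varphi(Z_2')^2]}n .$$
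For the second inequality, pair the $X$ group with the $Y$ group in each of the $n$ cyclic ways. Each pairing gives an average of $n$ independent terms. The statistic is the average of these averages, so its variance is no larger than theirs.

With $\hat M=t\hat J+(1-t)\hat K$, these inequalities and (8) yield
$$\mathrm{Var}(\psi^T\hat M\varphi)\le\frac{\|\psi\|_\infty^2\|\varphi\|_d^2}n,\qquad
\mathrm{Var}(\hat b^T\varphi)\le\frac{\|\varphi\|_{\pi+\pi_0}^2}n\le\frac{2a\|\varphi\|_d^2}n. \tag{12}$$
Let $\hat h=D^{-1}\hat b_{2\ell-1}$ and $\Lambda=2(1+r^2/n)$. Then
$$\mathbb E\|\hat h\|_d^2\le\sum_z\frac{b(z)^2+(\pi(z)+\pi_0(z))/n}{d(z)}\le\Lambda a. \tag{13}$$

We have $b^TR^iD^{-1}=(R^ih)^T$. The error in the $j$th product in (3) therefore telescopes as
$$(\hat b_0-b)^T\hat R_1\cdots\hat R_j\hat h
+\sum_{i=1}^j(R^{i-1}h)^T(\hat M_i-M)\hat R_{i+1}\cdots\hat R_j\hat h
+(R^jh)^T(\hat b_{2\ell-1}-b).$$
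In each term, the centered factor is independent of everything to its right. By (8) and (11)–(13), each of the $j+2$ terms has second moment at most $2\cdot4^j\Lambda a^3/n$.

Minkowski's inequality now gives
$$\{\mathbb E(\hat\Theta_t-\Theta_t)^2\}^{1/2}\le2\ell\,144^\ell\sqrt{2\Lambda/n}\;a_t^{3/2}.$$
Finally, $\int_0^1a_t^{3/2}dt\le6\sqrt r$ and $144^\ell\le r^{1/4}$. Also $n\gtrsim r^2/\log^2r$, so $\Lambda\lesssim\log^2r$. Integrating gives a bound of order $r^{-1/4}\log^3r\lesssim r^{-1/5}$. □

### S1.5 The bias is small for every true distribution

**Lemma S3.** *In $\mathcal C(r,\kappa)$,*
$$\int_0^1(1-t)\Gamma_t\,dt\lesssim\kappa^4\delta\log(e/\delta).$$
*In balanced models, the integral is at most $C_\kappa\delta$.*

*Proof.* Here $p$ and $q=p_U\otimes p_V$ are PMFs. By (6), we may take $\varphi_t=A^{-1}g_t$, and $\sup L_t=\chi_t$.

**Step 1: reduction to a sum over true categories.** Let $|A^{-1}|$ denote the entrywise absolute value. Its row sums are at most $\kappa^2$. For $\varphi=A^{-1}g$, Cauchy–Schwarz gives
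$$\lambda\|\varphi\|_{d_t}^2\le\sum_{u,v}\xi_t\,g^2,\qquad \xi_t=\lambda\kappa^2d_t^T|A^{-1}| .$$
Split $\varphi_t=(\varphi_t-\varphi)+\varphi$ in (10). Use the first bound in (9) for the first part and the second bound for the other. This gives
$$\Gamma_t\le2\sum_{u,v}\{m_t(g_t-g)^2+\xi_tg^2\}.$$
Choose $g=g_t$ where $\xi_t\le m_t$, and $g=0$ elsewhere. Then
$$\Gamma_t\le2\sum_{u,v}g_t^2\min(m_t,\xi_t). \tag{14}$$

The definition of $d_t$ gives $\xi_t=\alpha+t\beta$, where $\alpha=\alpha_U\otimes\alpha_V$ and $\beta=\beta'+\eta\,\zeta_U\otimes\zeta_V$. Explicitly,
$$\alpha_U=\kappa\sqrt\lambda\,w_X^T|F^{-1}|,\qquad
\beta'=2\lambda\kappa^2\hat\pi^T|A^{-1}|,\qquad
\zeta_U=\frac{\mathbf 1^T|F^{-1}|}{\kappa r},\qquad
\eta=\kappa^4\lambda\tau r^2,$$
and $\alpha_V,\zeta_V$ are defined in the same way from $w_Y$ and $G$. Their masses satisfy
$$|\alpha_U|,|\alpha_V|\le3\kappa^2\sqrt\lambda,\qquad |\beta'|\le2\kappa^4\lambda,\qquad |\zeta_U|,|\zeta_V|\le1 .$$
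By (7), both $\eta$ and $\Delta:=|\alpha|+|\beta|$ are $\lesssim\kappa^4\delta$.

**Step 2: the range $t\le1/2$.** Here $g_t^2\le4+p^2/m_t^2$. The constant contributes at most $8\Delta$ to (14). The other term involves only cells with $p>0$, and these have $q>0$.

Since $m_t\ge(tp+q)/2$ and $m_t\ge tp$,
$$\frac{p^2\min(m_t,\alpha)}{m_t^2}\le\frac{8p^2\alpha}{(tp+q)(tp+q+\alpha)},\qquad
\frac{p^2\min(m_t,t\beta)}{m_t^2}\le\frac{2p\min(p,\beta)}{tp+q}.$$
Integrating in $t$ gives
$$\int_0^{1/2}\Gamma_t\,dt\lesssim\Delta+\sum p\log\Big(1+\frac\alpha q\Big)+\sum\min(p,\beta)\log\Big(1+\frac pq\Big). \tag{15}$$

For the first sum, use $1+\alpha/q\le(1+\alpha_U/p_U)(1+\alpha_V/p_V)$ and $\log(1+x)\le x$. The sum is at most $|\alpha_U|+|\alpha_V|\lesssim\kappa^2\delta$.

In the second sum, we treat the two parts of $\beta$ separately. Because $p\le p_U$ and $p\le p_V$, we have $p/q\le1/p$. Separating the cells with $p<r^{-4}$ from the others gives
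$$\sum\min(p,\beta')\log(1+p/q)\le(r^{-2}+|\beta'|)\log(1+r^4)\lesssim\kappa^4\delta .$$
For the other part, put $\zeta=\zeta_U\otimes\zeta_V$. Where $\zeta>0$,
$$1+p/q\le(1+p/\zeta)(1+\zeta_U/p_U)(1+\zeta_V/p_V).$$
After taking logarithms and summing with weights $\min(p,\eta\zeta)$, the first factor contributes at most $\eta$. The second contributes at most
$$\sum_u\min(p_U,\eta\zeta_U)\log(1+\zeta_U/p_U)\le\eta\log(1+1/\eta), \tag{16}$$
since $\min(y,\eta)\log(1+1/y)$ is maximized at $y=\eta$. The third factor is symmetric. The function $x\log(1+1/x)$ is increasing, so (15) is $\lesssim\kappa^4\delta\log(e/\delta)$.

In a balanced model, $\zeta_U/p_U\le\kappa$ and $\zeta_V/p_V\le\kappa$. The left side of (16) is then at most $\eta\log(1+\kappa)$, so (15) is at most $C_\kappa\delta$.

**Step 3: the range $t\ge1/2$.** Put $\omega=1-t$, so that $|g_t|\le1/\omega$. Equation (14) gives $\Gamma_t\le2\Delta/\omega^2$. Equations (9) and (10) give $\Gamma_t\le\chi_t\le2/\omega$. Therefore
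$$\int_{1/2}^1(1-t)\Gamma_t\,dt\le2\int_0^1\min(1,\Delta/\omega)\,d\omega\lesssim\kappa^4\delta\log(e/\delta).$$
This proves the general bound.

**Step 4: the range $t\ge1/2$ in balanced models.** Now $m_t\ge\omega/(\kappa^2r^2)$, so $R_t$ is invertible. Also $\|\varphi_t\|_\infty\le\kappa^2/\omega$.

Write $d_t=d'+t\tau$, where $|d'|\le11$. Split $\varphi_t$ into
$$\varphi'=(d'/d_t)\varphi_t,\qquad \varphi''=(t\tau/d_t)\varphi_t .$$
The first part satisfies $\|\varphi'\|_{d_t}^2\le11\kappa^4/\omega^2$. For the second, the bound on column sums gives $\|A^{-T}\varphi_t\|_\infty\le\kappa^4/\omega$. Hence
$$\langle\varphi'',R_t^{-1}\varphi''\rangle_{d_t}
=(t\tau)^2\sum_{u,v}\frac{(A^{-T}\varphi_t)^2}{m_t}
\le\frac{\kappa^{10}(\tau r^2)^2}{\omega^3}.$$
Apply the second bound in (9) to $\varphi'$ and the third to $\varphi''$. With (7), this gives
$$\Gamma_t\le C_\kappa(\delta^2/\omega^2+\delta^2/\omega^3)\le2C_\kappa\delta^2/\omega^3 .$$
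Use this bound for $\omega\ge\delta$, and $\Gamma_t\le2/\omega$ for $\omega<\delta$. The integral of $\omega\Gamma_t$ is at most a constant depending on $\kappa$ times $\delta$. □

### S1.6 The estimator attains the error-free sample complexity

*Proof of Theorem 3(a), (b) and (d).* On $\mathcal E$, equation (10) gives
$$\int_0^1(1-t)\Theta_t\,dt=I_{\rm rep}-\int_0^1(1-t)\Gamma_t\,dt\le I(U,V).$$
In $\mathcal C(r,\kappa)$, we have $I_{\rm rep}=I(U,V)\in[0,\log r]$, so clipping cannot increase the error. The event $\mathcal E^c$ adds at most $2(\log r)/r$ to the root mean squared error. Since $r^{-1/5}\lesssim\delta$, Lemmas S2 and S3 prove (a) and (b).

For arbitrary kernels, clipping cannot increase the positive part of the error, which is always at most $\log r$. The displayed inequality, Lemma S2 and the bound on $\mathbb P(\mathcal E^c)$ prove (d). □

*Proof of Theorem 3(c).* We use the reduction to entropy estimation from [10], together with two published facts.

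- For $S\ge k/\log k$, the minimax root mean squared error for entropy on $k$ categories is at least a constant times $k/(S\log k)$ [9, Theorem 1].
- The empirical entropy on $r$ categories has absolute bias at most $r/S$ [14] and variance $O(\log^2S/S)$ [15].

Let $F$ and $G$ be identity matrices, so that the replicates are duplicates. Put $k=\lfloor r/2\rfloor^2$. Given a PMF $p^*$ on $k$ categories, place $p^*/2$ on the upper-left $\lfloor r/2\rfloor\times\lfloor r/2\rfloor$ block of the table. Spread the remaining mass uniformly over the other cells.

Both marginals are at least $1/(4r)$, so this model is balanced. Samples from it can be simulated using samples from $p^*$. Its joint entropy is
$$H(U,V)=\tfrac12H(p^*)+\log2+\tfrac12\log(r^2-k).$$

In our range of $S$, the two marginal entropies can be estimated with root mean squared error $O(r^{-1}\log^{3/2}r)=o(\delta)$. Since $H(U,V)=H(U)+H(V)-I(U,V)$, an estimator of $I(U,V)$ with worst-case error $\epsilon$ yields an estimator of $H(p^*)$ with worst-case error at most $2\epsilon+o(\delta)$. Here $S\ge k/\log k$, and $k/(S\log k)$ is of order $\delta$. The first fact therefore forces $\epsilon\ge c\delta$ for large $r$. □
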